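\documentclass[12pt]{amsart}
\usepackage{amssymb,amsmath}
\usepackage{hyperref}

\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lemma}[thm]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[thm]{Definition}
\newtheorem{example}[thm]{Example}
\newtheorem{rem}[thm]{Remark}

\newcommand{\N}{\mathbb{N}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\Sc}{\mathcal{S}}
\newcommand{\CS}{C_{\Sc}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\conv}{conv}

\title[The $\Sc$-cone and midpoint convexity]
{Second-order representability of the $\Sc$-cone via midpoint convexity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Naumann and Theobald proved that rational $\Sc$-cones, which include the SONC
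cones and the SAGE cones with rational exponents, have explicit second-order
representations, and so do their duals. We give a short, self-contained proof
that handles both cones at once and uses no circuits. It rests on the fact
that midpoint convexity on a suitable grid implies Jensen's inequality. With a
different choice of midpoints, the same argument yields representations
indexed by the reduced circuits that are no larger than those of Naumann and
Theobald.
\end{abstract}

\maketitle

\section{Introduction}

Certificates of non-negativity for polynomials and exponential sums are a
basic tool of real algebraic geometry and of global optimization. Next to sums
of squares, a much studied family of certificates comes from the
arithmetic-geometric mean inequality. It goes back to Reznick \cite{reznick}
and includes the SAGE cone of Chandrasekaran and Shah \cite{cs} and the SONC
cone of Iliman and de Wolff \cite{idw}.

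Katth\"an, Naumann and Theobald \cite{knt} placed these two cones in one
framework. Fix disjoint finite sets $\emptyset\ne\cA\subseteq\R^n$ and
$\cB\subseteq\N^n\setminus(2\N)^n$, put $\cE=\cA\cup\cB$, and identify
$c\in\R^\cE$ with the function
\[
  f(x)=\sum_{\alpha\in\cA}c_\alpha|x|^\alpha+\sum_{\beta\in\cB}c_\beta x^\beta .
\]

\begin{definition}
We call $f$ an \emph{AG function} with \emph{distinguished exponent}
$\beta\in\cE$ if $c_\gamma\ge0$ for $\gamma\in\cA\setminus\{\beta\}$ and
$c_\gamma=0$ for $\gamma\in\cB\setminus\{\beta\}$. The \emph{$\Sc$-cone}
$\CS(\cA,\cB)$ consists of all finite sums of non-negative AG functions. It is
\emph{rational} if $\cA\subseteq\Q^n$.
\end{definition}

The SAGE cone is the case $\cB=\emptyset$, and the SONC cone is the case
$\cA\subseteq(2\N)^n$.

Averkov \cite{averkov} showed that the SONC cone is second-order
representable, and Wang and Magron \cite{wm} found a second proof. Naumann and
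Theobald \cite{nt} gave explicit representations of all rational $\Sc$-cones
and their duals. An extension to constrained non-negativity is in \cite{mnt}.
These proofs begin with a decomposition of the cone into pieces supported on
circuits, and describe each piece by an inequality for a weighted geometric
mean. They then convert this inequality into second-order constraints, either
with the tower of variables of Ben-Tal and Nemirovski \cite{btn} or with
Reznick's mediated sets. The dual cone requires in addition a description by
circuits, as in \cite{nt}, or a duality theorem for lifts, as in
\cite{averkov}.

The proof in Section~\ref{se:main} needs none of these steps. It shows that
the dual $\Sc$-cone is a projection of the cone of midpoint log-convex
functions on a grid, and that the $\Sc$-cone is described by sums of binomial
squares on the same grid. The two descriptions are visibly in weak duality, so
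only one inclusion has to be checked for each. One inclusion is the
arithmetic-geometric mean inequality, and the other is Farkas' lemma together
with a maximum principle. Section~\ref{se:reduced} is not needed for
representability. It recovers the further features of \cite{nt}, namely the
restriction to reduced circuits and the bound on the number of blocks.

Several ingredients have predecessors. The link between midpoints and binomial
squares is due to Reznick \cite{reznick} and is the basis of \cite{wm}. The
moves in our maximum principle are variants of those which Powers and Reznick
\cite{pr} use to show that dilated simplices are mediated. Wang
\cite[Lemma~3.3]{wang-supports} deduced from the theory of circuits and
mediated sets that a SONC polynomial in $x_1^k,\dots,x_n^k$ is a sum of
binomial squares for $k\ge n$. For SONC cones, this is essentially our primal
inclusion. Convex and midpoint convex functions on lattice points are compared
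in \cite{brsvy}. Affine minorants of logarithms of dual vectors appear in
\cite{cs,knt}, and Papp \cite{papp} extends dual vectors to new exponents. Our
contribution is the direct argument that combines these ideas and bypasses the
structure theory of the cone.

\section{Preliminaries}

We write $C=\CS(\cA,\cB)$, denote unit vectors by $e_\gamma$, and read
inequalities between vectors componentwise. Let
$\Delta=\{\lambda\in\R_+^\cA:\sum_\alpha\lambda_\alpha=1\}$. For
$\lambda\in\Delta$ and a vector $v$ that is non-negative on $\cA$, set
\[
  \bar\lambda=\sum_{\alpha\in\cA}\lambda_\alpha\alpha,\qquad
  v^\lambda=\prod_{\alpha\in\cA}v_\alpha^{\lambda_\alpha}\qquad(0^0=1).
\]

\subsection{The \texorpdfstring{$\Sc$}{S}-cone and exponential sums}
Non-negativity of $f$ is tested on $(\R\setminus\{0\})^n$. By continuity, it
then holds wherever all terms of $f$ are finite. For a finite set
$F\subseteq\R^n$ and $s\in\R^F$, let
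$g_s(z)=\sum_{\gamma\in F}s_\gamma\exp(\gamma^Tz)$.

\begin{lemma}\label{le:closed}
Let $K_1,\dots,K_r\subseteq\R^F$ be closed convex cones whose elements $s$
satisfy $g_s\ge0$ on $\R^n$. Then $K_1+\dots+K_r$ is closed.
\end{lemma}

\begin{proof}
Distinct exponentials are linearly independent, so
$s\mapsto\int_{[0,1]^n}|g_s|$ is a norm. It is additive on $K_1+\dots+K_r$.
Hence the summands of a convergent sequence of sums are bounded, and they
converge along a subsequence.
\end{proof}

In particular $C$ is closed, since the non-negative AG functions with a given
distinguished exponent form a closed convex cone.

\subsection{Duality theory}
The dual of a cone $K$ is
$K^*=\{v:\langle c,v\rangle\ge0\text{ for all }c\in K\}$. We use two textbook
facts. A closed convex cone satisfies $K^{**}=K$
\cite[Theorem~14.1]{rockafellar}. By Farkas' lemma
\cite[Corollary~7.1e]{schrijver}, a system $Mz\le b$ is solvable if and only
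if $\lambda^Tb\ge0$ for all $\lambda\ge0$ with $\lambda^TM=0$.

\subsection{Second-order formulations}
The cone of positive semidefinite $2\times2$ matrices is self-dual, and
$\left(\begin{smallmatrix}r&s\\s&t\end{smallmatrix}\right)\succeq0$ is
equivalent to $\|(2s,r-t)\|_2\le r+t$. Thus any projection of a set defined by
finitely many such \emph{blocks} and linear constraints is \emph{second-order
representable}.

\section{A second-order representation from a grid}\label{se:main}

\begin{definition}
A \emph{midpoint system} $(L,T)$ consists of a finite set $L$ with
$\cE\subseteq L\subseteq\conv(\cA)\cup\cB$ and a set $T$ of pairs of distinct
points of $L\cap\conv(\cA)$ whose midpoints lie in $L$. A vector $u\in\R^L$ is
\emph{midpoint convex} if $2u_{(a+b)/2}\le u_a+u_b$ for all $\{a,b\}\in T$.
The system has the \emph{Jensen property} if every midpoint convex $u$
satisfies
\begin{equation}\label{eq:jensen}
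  u_{\bar\lambda}\le\sum_{\alpha\in\cA}\lambda_\alpha u_\alpha
  \quad\text{for all }\lambda\in\Delta\text{ with }\bar\lambda\in\cE .
\end{equation}
\end{definition}

With a midpoint system we associate two cones in $\R^L$, each having one block
for every pair in $T$:
\begin{align*}
  \Sigma&=\R_+^L+\sum_{\{a,b\}\in T}
  \left\{re_a+2se_{(a+b)/2}+te_b:
  \begin{pmatrix}r&s\\s&t\end{pmatrix}\succeq0\right\},\\
  Y&=\left\{y\in\R_+^L:
  \begin{pmatrix}y_a&y_{(a+b)/2}\\y_{(a+b)/2}&y_b\end{pmatrix}\succeq0
  \text{ for all }\{a,b\}\in T\right\}.
\end{align*}
Self-duality of the blocks gives $\Sigma^*=Y$. The summand of $\Sigma$ for
$\{a,b\}$ is an injective linear image of a closed cone, and its exponential
sums are positive semidefinite quadratic forms in $\exp(a^Tz/2)$ and
$\exp(b^Tz/2)$. So $\Sigma$ is closed by Lemma~\ref{le:closed}, and
$Y^*=\Sigma$.

For $c\in\R^\cE$, let $\tilde c\in\R^L$ have the entries $c_\alpha$ on $\cA$,
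the entries $-|c_\beta|$ on $\cB$, and zeros elsewhere. Define
\begin{align*}
  P&=\{c\in\R^\cE:\tilde c\in\Sigma\},\\
  D&=\{v\in\R^\cE:\text{some }y\in Y\text{ has }y_\alpha=v_\alpha\text{ on }\cA
  \text{ and }y_\beta\ge|v_\beta|\text{ on }\cB\}.
\end{align*}
As $\Sigma+\R_+^L=\Sigma$, a vector $c$ lies in $P$ exactly when
$\sigma\le\tilde c$ for some $\sigma\in\Sigma$. For $\beta\in\cB$ this asks
for the two linear inequalities $\sigma_\beta\le\pm c_\beta$. Hence $P$ and $D$
are convex cones, given by explicit second-order representations with $|T|$
blocks.

\begin{thm}\label{th:main}
\leavevmode
\begin{enumerate}
\item If $(L,T)$ has the Jensen property, then $\CS(\cA,\cB)=P$ and
$\CS(\cA,\cB)^*=D$.
\item Let $q\cA\subseteq\Z^n$ for a positive integer $q$, and consider the grid
\[
  G=\conv(\cA)\cap\tfrac{1}{2nq}\Z^n .
\]
Let $L=G\cup\cB$, and let $T$ consist of all pairs of distinct points of $G$
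with midpoint in $G$. Then $(L,T)$ has the Jensen property.
\end{enumerate}
In particular, every rational $\Sc$-cone and its dual are second-order
representable.
\end{thm}

\begin{example}
For $\cA=\{(0,0),(2,1),(1,2),(1,1)\}$, no lattice point of $\conv(\cA)$ is the
midpoint of two others, so the lattice $\Z^2$ has to be refined. The grid $G$
contains $a=(\frac12,\frac12)$ and $b=(\frac32,\frac32)$. Three of its blocks
give
\[
  y_{(1,1)}^2\le y_ay_b,\qquad y_a^2\le y_{(0,0)}y_{(1,1)},\qquad
  y_b^2\le y_{(2,1)}y_{(1,2)},
\]
and these imply the expected inequality
$y_{(1,1)}^3\le y_{(0,0)}y_{(2,1)}y_{(1,2)}$.
\end{example}

We prepare the proof with one inclusion for each of the two cones.

\begin{lemma}\label{le:dual}
For every midpoint system, $C^*\subseteq D$.
\end{lemma}

\begin{proof}
Let $v\in C^*$. Since $|x|^\alpha\in C$, we have $v_\alpha\ge0$ on $\cA$. Take
$\lambda\in\Delta$ with $\beta=\bar\lambda\in\cE$, and put
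$w_\alpha=v_\alpha+\eps$ with $\eps>0$. The arithmetic-geometric mean
inequality gives
\[
  w^\lambda\sum_{\alpha\in\cA}\frac{\lambda_\alpha}{w_\alpha}|x|^\alpha
  \ \ge\ |x|^\beta .
\]
Subtract from the left-hand side $|x|^\beta$ if $\beta\in\cA$, and
$\pm x^\beta$ if $\beta\in\cB$. The result is a non-negative AG function, and
pairing it with $v$ shows $|v_\beta|\le w^\lambda$. Letting $\eps\to0$, we get
$|v_\beta|\le v^\lambda$. Now define
\[
  y_\gamma=\inf\{v^\lambda:\lambda\in\Delta,\ \bar\lambda=\gamma\}
  \quad\text{for }\gamma\in L\cap\conv(\cA),
\]
and $y_\beta=|v_\beta|$ for $\beta\in\cB\setminus\conv(\cA)$. We have just seen
that $y_\beta\ge|v_\beta|$ on $\cE$, and the choice $\lambda=e_\alpha$ gives
$y_\alpha=v_\alpha$ on $\cA$. Finally,
$(v^{(\lambda+\mu)/2})^2=v^\lambda v^\mu$ implies $y_{(a+b)/2}^2\le y_ay_b$ for
$\{a,b\}\in T$. Thus $y\in Y$.
\end{proof}

\begin{lemma}\label{le:primal}
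If $(L,T)$ has the Jensen property, then $C\subseteq P$.
\end{lemma}

\begin{proof}
Since $P$ is a convex cone, it suffices to consider a non-negative AG function
$f$, with coefficients $c$ and distinguished exponent $\beta$. We have
$g_{\tilde c}\ge0$, because $g_{\tilde c}(z)=f(x)$ for $x_j=\pm\exp(z_j)$ with
suitable signs. (If $\beta\in\cB$, then $\beta$ has an odd entry, and we can
make $c_\beta x^\beta\le0$.)

Let $y\in Y$ be strictly positive. Then $u=\ln y$ is midpoint convex and so
satisfies~\eqref{eq:jensen}. By Farkas' lemma, there is $z\in\R^n$ with
$(\alpha-\beta)^Tz\le u_\alpha-u_\beta$ for all $\alpha\in\cA$. In other words,
$y_\gamma\ge y_\beta\exp((\gamma-\beta)^Tz)$ on $\cA\cup\{\beta\}$, with
equality at $\beta$. The vector $\tilde c$ is supported on this set and is
non-negative away from $\beta$. Therefore
\[
  \langle\tilde c,y\rangle\ \ge\ y_\beta\exp(-\beta^Tz)\,g_{\tilde c}(z)\ \ge\ 0 .
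\]
As $Y$ contains the all-ones vector, its strictly positive elements are dense.
Hence $\tilde c\in Y^*=\Sigma$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:main}]
(1) If $c\in P$, and $v\in D$ is witnessed by $y\in Y$, then
$\langle c,v\rangle\ge\langle\tilde c,y\rangle\ge0$. Together with the two
lemmas, this gives $D\subseteq P^*\subseteq C^*\subseteq D$, and then
$P\subseteq D^*=C^{**}=C\subseteq P$.

(2) Let $u$ be midpoint convex. The set
$X=\{\lambda\in\Delta:\bar\lambda\in G\}$ is a finite disjoint union of
polytopes, and
\[
  \varphi(\lambda)=u_{\bar\lambda}-\sum_{\alpha\in\cA}\lambda_\alpha u_\alpha
\]
is affine on each of them. So $\varphi$ has a maximizer $\lambda\in X$, which
we choose with the largest Euclidean norm. Suppose that $\lambda$ is not a unit
vector. Then there is $\rho\ne0$ with $\lambda\pm\rho\in X$:
\begin{itemize}
\item If $\lambda$ has more than $n+1$ non-zero entries, let $\rho$ be a small
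affine dependence among the points of its support.
\item If two entries $\lambda_\alpha,\lambda_{\alpha'}$ are at least
$\frac1{2n}$, let $\rho=\frac1{2n}(e_\alpha-e_{\alpha'})$.
\item Otherwise the largest entry satisfies
$\lambda_\alpha\ge1-n\cdot\frac1{2n}=\frac12$. Let $\rho=e_\alpha-\lambda$.
\end{itemize}
Midpoint convexity gives
$2\varphi(\lambda)\le\varphi(\lambda+\rho)+\varphi(\lambda-\rho)$. So both
$\lambda\pm\rho$ are maximizers, and one of them has larger norm than
$\lambda$, a contradiction. Hence $\lambda$ is a unit vector, and
$\max\varphi=0$. This proves~\eqref{eq:jensen}, because
$\cE\cap\conv(\cA)\subseteq G$.
\end{proof}

\section{A second-order representation from reduced circuits}\label{se:reduced}

For sparse supports the grid is wasteful. By Theorem~\ref{th:main}(1), finding
a smaller representation of both cones is only a question about the linear
inequalities~\eqref{eq:jensen}.

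Following \cite{knt,nt}, a \emph{circuit} $(A,\beta)$ consists of an affinely
independent set $A\subseteq\cA$ and a point $\beta\in\cE\setminus A$ in the
relative interior of $\conv(A)$. It is \emph{reduced} if
$\cA\cap\conv(A)\subseteq A\cup\{\beta\}$.

Suppose that the barycentric coordinates of $\beta$ are
$\lambda_\alpha=p_\alpha/p$, with least common denominator $p$, and let
$k=k_{A,\beta}=\lceil\log_2p\rceil$. We use the tower of \cite{btn,nt}, which
goes back to Cauchy, but apply it to the exponents. Form a list of $p_\alpha$
copies of each $\alpha\in A$ and $2^k-p$ copies of $\beta$, keeping equal points
together. Split it into consecutive pairs, replace each pair by its midpoint,
and repeat. After $k$ rounds only the mean $\beta$ is left. Let $T_{A,\beta}$
be the set of pairs of \emph{distinct} points averaged in this process.

\begin{thm}\label{th:reduced}
Assume that all reduced circuits have rational barycentric coordinates, as is
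the case for $\cA\subseteq\Q^n$. Let $T$ be the union of the sets $T_{A,\beta}$
over the reduced circuits, and let $L$ consist of $\cE$ and the entries of all
their lists. Then $\CS(\cA,\cB)=P$ and $\CS(\cA,\cB)^*=D$, and the number of
blocks is
\[
  |T|\ \le\sum_{(A,\beta)\text{ reduced}}
  \min\left\{2^{k_{A,\beta}}-1,\ |A|\,k_{A,\beta}\right\}.
\]
\end{thm}

\begin{example}
For $\cA=\{0,2,6\}$ and $\cB=\emptyset$, the lists are $(0,0,6,2)$, $(0,4)$ and
$(2)$. The dual cone is therefore described by two blocks with one auxiliary
variable,
\[
  \begin{pmatrix}v_2&y_4\\y_4&v_6\end{pmatrix}\succeq0,\qquad
  \begin{pmatrix}v_0&v_2\\v_2&y_4\end{pmatrix}\succeq0 .
\]
On the primal side, the same two pairs give $2-3x^2+x^6=(x-x^3)^2+2(1-x^2)^2$.
\end{example}

The next lemma is known, see \cite[Theorem~3.5]{knt} and
\cite[Theorem~3.2]{fdw}. We include a short proof, which uses the cone that
\cite{fdw} calls the Reznick cone.

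\begin{lemma}\label{le:reduced}
If $u\in\R^\cE$ satisfies the inequality in~\eqref{eq:jensen} for the
barycentric coordinates of every reduced circuit, then it
satisfies~\eqref{eq:jensen}.
\end{lemma}

\begin{proof}
Let $N\subseteq\R^\cE$ be the convex cone generated by the vectors
$\lambda-e_{\bar\lambda}$ with $\lambda\in\Delta$ and $\bar\lambda\in\cE$. We
must show $u\in N^*$. The generators fill finitely many polytopes, so $N$ is
polyhedral. It is pointed, since $\sum_\gamma\nu_\gamma\|\gamma\|^2>0$ for each
non-zero generator $\nu$, by strict convexity. It therefore suffices to show
that each extreme ray comes from a reduced circuit.

Such a ray is spanned by a generator $\nu=\lambda-e_\beta$. After rescaling, we
may assume that $\beta$ is not in the support $A$ of $\lambda$. If $A$ is
affinely dependent, let $\rho\ne0$ be an affine dependence on $A$. Then
$\nu\pm\eps\rho\in N$ for small $\eps>0$. If some
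$\gamma\in\cA\setminus(A\cup\{\beta\})$ equals $\bar\mu$ with $\mu\in\Delta$
supported on $A$, let $\rho=\mu-e_\gamma$. Then $\rho\in N$, and
$\nu-\eps\rho\in N$ for small $\eps>0$. In either case extremality makes $\rho$
a non-zero multiple of $\nu$, although $\rho_\beta=0\ne\nu_\beta$. So neither
case occurs, and $(A,\beta)$ is a reduced circuit.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:reduced}]
Let $u$ be midpoint convex and $(A,\beta)$ a reduced circuit. The mean of $u$
over the list does not increase from one round to the next. Hence
$2^ku_\beta\le\sum_{\alpha}p_\alpha u_\alpha+(2^k-p)u_\beta$, that is,
$u_\beta\le\sum_\alpha\lambda_\alpha u_\alpha$. By Lemma~\ref{le:reduced},
$(L,T)$ has the Jensen property, and Theorem~\ref{th:main}(1) applies.

For each circuit, $2^k-1$ pairs are averaged altogether. The pairs of one round
arise from disjoint segments of the initial list, and a pair can have distinct
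entries only if the list changes its value within that segment. The list
changes its value at most $|A|$ times, so $|T_{A,\beta}|\le|A|\,k$.
\end{proof}

\begin{rem}
The representations in \cite{nt} have $2^k-1$ blocks for each reduced circuit,
so ours never have more. This includes the cones of non-negative even and odd
AG functions on a single circuit, which are $\CS(A\cup\{\beta\},\emptyset)$ and
$\CS(A,\{\beta\})$. Our dual blocks are those of \cite{nt}, after identifying
variables that belong to the same exponent and dropping trivial blocks. Our
primal description is the conic dual of this one. It differs from that of
\cite{nt} and does not involve the constants
$\prod_\alpha\lambda_\alpha^{\lambda_\alpha}$. Block counts logarithmic in $p$
are known for weighted geometric means, see \cite{wang-mean}.

Each point of $L\setminus\cE$ belongs to a pair in $T$. So its sign constraint
in $Y$ is redundant, and its slack in $\Sigma$ can be absorbed into a block.
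Apart from blocks and equations, $|\cA|+2|\cB|$ linear inequalities suffice for
either cone.
\end{rem}

\begin{rem}
For dense supports the grid can be the smaller choice. Fix $n\ge4$, and let
$\cA=\{-d,\dots,d\}^n$ and $\cB=\emptyset$. The grid has $O(d^{2n})$ pairs. On
the other hand, the simplex with vertices $e_1,\dots,e_n,-\sum_ie_i$ contains
no further lattice point except $0$. Apply to it the maps $x\mapsto Ux+\beta$,
where $U$ is upper unitriangular and all entries of $U$ and $\beta$ are
integers in $[0,d/(n+1)]$. Each image gives a reduced circuit, and each circuit
arises at most $(n+1)!$ times. So there are $\Omega(d^{n(n+1)/2})$ reduced
circuits, which for large $d$ exceeds the number of pairs in the grid.
\end{rem}

\section{Conclusion and open question}

Every midpoint system with the Jensen property represents the $\Sc$-cone and
its dual simultaneously, and for rational exponents a grid is such a system.

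Some rationality assumption is necessary, a point left open in \cite{nt}. For
$\cA=\{0,1,\sqrt2\}$ and $s,t\ge0$, the AG function $s-t|x|+|x|^{\sqrt2}$ is
non-negative exactly when $s\ge\kappa t^{2+\sqrt2}$, with a constant
$\kappa>0$. This condition is not semialgebraic. Hence neither
$\CS(\cA,\emptyset)$ nor its dual is semialgebraic, and neither is second-order
representable.

For fixed $n$, the size in Theorem~\ref{th:reduced} is polynomial in the binary
length of rational data $\cA,\cB$, since a circuit has at most $n+2$ points. We
do not know whether representations of polynomial size exist when $n$ is
allowed to grow.

\end{document}
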